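# An exact condition for completeness of logic programs with the cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent gave a sufficient condition for a finite LD-tree, pruned by Prolog's cut, to contain all the answers that a specification demands. We give a condition that is necessary and sufficient. It applies to definite programs and queries with cuts, to finite and infinite pruned trees, and to delays, provided that the leftmost non-delayed atom is selected. It is checked clause by clause, against assertions built from arbitrary sets, which say what answers may precede an awaited one. Variants of the condition characterize correctness and termination, and Drabent's theorem is a special case. Two further results concern Prolog's selection rule. Over an infinite alphabet, the assertions distinguish two programs exactly when the completeness of some client does. For function-free programs and queries and finite specifications, deciding completeness is EXPTIME-complete.

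## 1. Introduction

An answer that follows logically from a Prolog program may never be computed. A cut may remove the branch that leads to it, or the search may run forever before reaching that branch. This paper shows how to prove that neither happens to the answers demanded by a specification.

The closest earlier work is that of Drabent [Dra17], whose main theorem we recall as Theorem 4.2. It derives completeness of a pruned LD-tree from local conditions on clauses, stated in terms of a precondition and a postcondition. The tree must be finite, and [Dra17] points to this restriction as a difficult one. That paper leaves two further topics for future work: delays, and correctness of programs that rely on the cut to remove wrong answers ("red cuts"). Its condition is also not necessary. A postcondition does not say which answer comes first, so the theorem cannot handle even lookup in an association list with repeated keys (Example 6.1).

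Another approach [Dra16] treats pruning abstractly, as a choice of clauses at each node. It gives sufficient conditions for completeness, also of infinite trees, and for correctness. The user must find out by other means which clauses the cuts leave in place.

The order of answers is described exactly by semantics that assign a sequence of answers to each call [DeM88, Bau92, LRV02]. Other semantics of the cut are given in [Spo00, And03]. Baudinet [Bau92] proves termination and partial correctness properties by reasoning with equations between such sequences. Our Lemma A.1 is a version of these equations, with computation steps and delays added. It is used only to justify the method. Proofs about particular programs deal with sets, not with sequences.

Our main result, Theorem 5.3, is a necessary and sufficient condition for completeness of a pruned tree. The tree may be infinite, its root may contain cuts, and atoms may be delayed, as long as the leftmost non-delayed atom is selected. The idea is to give a call two postconditions, $F$ and $G$, with the meaning that *the call produces only answers from $F$ until it produces one from $G$*. The same proof obligations characterize termination, and correctness in the presence of red cuts (Theorem 5.4). As in [Dra17], we work with arbitrary sets and not with formulae of a fixed language.

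We prove three more results for Prolog's selection rule. Drabent's theorem is an instance of ours in which $F$ is the same in all assertions (Proposition 5.5). Over an infinite alphabet, the assertions express exactly the information about a procedure that matters for the completeness of its clients (Theorem 5.6). For function-free programs and queries and finite specifications, the condition yields an exponential-time decision procedure, and the problem is EXPTIME-complete (Theorem 5.7).

Several ingredients are borrowed. The strong and weak readings of "until" come from temporal logic [MP92]. Assertions about calls and successes go back to [DM88, BC89], and coverage combined with a level mapping to [DM93, Dra16]. Necessity is proved by using the strongest valid assertions, as is usual for Hoare logics [Coo78].

Section 2 fixes notation and Section 3 describes the operational semantics. Section 4 recalls Drabent's condition and introduces our assertions. Section 5 states the results, and Section 6 applies them to examples. The proofs are in the Appendix.

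## 2. Preliminaries

We use standard notions of logic programming [Apt97] and mostly the notation of [Dra17]. The set of atoms is $\mathcal{TB}$ and the set of ground atoms is $\mathcal{HB}$. The Herbrand universe is assumed nonempty. The cut $!$ is an additional symbol, true in every interpretation.

A *query* is a finite sequence of atoms and cuts, and $\Box$ is the empty query. A *clause* has an atom as its head and a query as its body. A *program* is a finite sequence of clauses.

We write $vars(E)$ for the set of variables of an expression $E$. For a substitution $\theta$, we write $dom(\theta)$ for its domain, $rng(\theta)$ for the set of variables in the terms it assigns, and $\theta|_V$ for its restriction to $V$. All most general unifiers (mgu's) are idempotent and *relevant*, that is, they contain only variables of the unified expressions.

A *resultant* is a pair $K\gets Q$ of queries, called its head and its body. Resultants that differ by a renaming of variables are identified.

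## 3. Semantics of programs with the cut and delays

### 3.1 Resolution with delays

Fix a program $P$ and a set $Sel\subseteq\mathcal{TB}$ of *selectable* atoms, closed under renaming. A query is **blocked** if it contains no cut and no selectable atom. In particular, $\Box$ is blocked. The letter $D$ always denotes a blocked query.

In a query that is not blocked, we select the leftmost element that is a cut or a selectable atom. For $Sel=\mathcal{TB}$ this is **Prolog's rule**. For other sets it is a model of delay declarations; compare [SHK01]. Other orders of waking delayed atoms are not considered here.

A **call** is a query $D,B$ with $B\in Sel$, taken up to renaming. The letter $N$ always denotes a call. A **result** is a resultant with a blocked body, and $Res$ is the set of all results. We identify the result $K\gets\Box$ with $K$. Under Prolog's rule, a call is simply an atom and every result has an empty body.

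**Definition 3.1.** The **tree** of a resultant $R$ has root $R$. Each node has exactly one of the following forms, which determines its children.

1. A result has no children.
2. A node $K\gets D,!,Q$ has the single child $K\gets D,Q$.
3. A node $K\gets D,B,Q$ with $B\in Sel$ has one child for each clause of $P$ applicable to $B$, in the order of $P$. The child is $(K\gets D,\vec B,Q)\theta$, where $H\gets\vec B$ is a standardized apart variant of the clause and $\theta$ is an mgu of $B$ and $H$.

The tree of a query $Q$ is the tree of $Q\gets Q$. The **resolvents** of a call $N$ are the children of $N\gets N$, in order.

Up to renaming, the nodes do not depend on the choice of variants and mgu's [Apt97]. Under Prolog's rule, the bodies of the nodes form the LD-tree of $Q$.

The next operation resumes a computation after a call has returned. A result $r$ is a result **for** $N$ if its head is an instance of $N$. Let $R=(K\gets N,Q)$, and let $r$ be a result for $N$. Write $r$ as $N\sigma\gets D$, with no variable in common with $R$ and with $dom(\sigma)\subseteq vars(N)$. Put
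$$R\circ r\;=\;(K\sigma\gets D,\,Q\sigma).$$

Let $\|R\|$ be $0$ if $R$ is a result. Otherwise let it be the length of the part of the body that begins with the selected element. Both deleting a selected cut and passing from $R$ to $R\circ r$ decrease $\|R\|$.

### 3.2 Pruning

Consider an occurrence of the cut in a node. It may descend from the body of the root. We then call it an **outer** cut, and its *origin* is the root. Otherwise it descends from the body of a clause applied at some ancestor node, and this node is its origin.

A node in which a cut is selected **prunes** all subtrees that branch off to the right of the path from the origin of the cut to that node.

Traverse a tree $T$ depth first, from left to right. On visiting a node with a selected cut, delete the nodes that it prunes. The visited nodes form the **pruned tree** $pruned(T)$. A cut deletes only nodes that come later in the traversal. Hence, for Prolog's rule, this is the pruned LD-tree of [Dra17], which is constructed there one executed cut at a time.

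The **output** $out(Q)$ of a query $Q$ is the sequence of results visited in the traversal of its tree. If the traversal is finite, a special symbol $\mathsf{end}$ is appended. The results with an empty body in $out(Q)$ are the **answers** of the pruned tree. The other results are floundered computations.

## 4. Specifications and assertions

### 4.1 Correctness and completeness of pruned trees

A **specification** is a Herbrand interpretation $S\subseteq\mathcal{HB}$. Let $T$ be the tree of $Q$. The tree $pruned(T)$ is **complete** w.r.t. $S$ if every ground instance $Q'$ of $Q$ with $S\models Q'$ is an instance of one of its answers. It is **correct** w.r.t. $S$ if $S\models K$ for each of its answers $K$.

A clause or a resultant **covers** $K'$ w.r.t. $S$ if it has a ground instance with head $K'$ and with body contained in $S\cup\{!\}$.

### 4.2 Drabent's sufficient condition

This subsection assumes Prolog's rule. It is needed only for comparison.

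Let $pre,post\subseteq\mathcal{TB}$ be closed under substitution. The program $P$ is *c-s-correct* w.r.t. $pre,post$ if two things hold in every (unpruned) LD-derivation starting from an atom of $pre$. Each nonempty query begins with an element of $pre\cup\{!\}$, and each answer computed for a selected atom is in $post$.

A query is *well-asserted* if, for each of its instances $B_1,\dots,B_n$ and each $k<n$, $B_1,\dots,B_k\in post\cup\{!\}$ implies $B_{k+1}\in pre\cup\{!\}$.

**Definition 4.1** ([Dra17]). A ground atom $a$ is **c-covered** by a clause $C$ of $P$ if the following hold.

- **(c1)** $C$ covers $a$ w.r.t. $S$.
- **(c2)** Let $H'\gets\vec A_0,!,\vec A_1$ precede $C$ in $P$, with no cut in $\vec A_0$. Let $A\in pre$ have $a$ as an instance. Then $H'\gets\vec A_0$ covers no ground instance of $A$ w.r.t. $post\cap\mathcal{HB}$.
- **(c3)** Let $C=(H\gets\vec B_0,!,\vec B_1)$. Let $H\rho\in pre$ have $a$ as an instance, and let $\vec B_0\rho\eta\subseteq post\cup\{!\}$ be ground. Then $(H\gets\vec B_1)\rho\eta$ covers $a$ w.r.t. $S$. Here $\rho$ is idempotent, $dom(\rho)\subseteq vars(H)$, $rng(\rho)\cap vars(C)\subseteq vars(H)$, and $dom(\eta)=vars(\vec B_0\rho)$.

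**Theorem 4.2** ([Dra17]). *Let $P$ be c-s-correct w.r.t. $pre,post$. Let $Q$ be a well-asserted query without cuts, with tree $T$. Let $S\subseteq post$, and let each atom of $S$ be c-covered by a clause of $P$. If $pruned(T)$ is finite, then it is complete w.r.t. $S$.*

We read (c3) as a condition on every cut of $C$. A remark in the preprint of [Dra17] says that checking the last cut suffices, but this is not so. Take the clause $p\gets q(X),!,r(X),!$ and the facts $q(a)$, $q(b)$, $r(b)$, in this order. Condition (c3) holds trivially for the last cut, and $S=\{p,q(b),r(b)\}$ satisfies (c1) and (c2). Yet the query $p$ fails.

### 4.3 Until-assertions

**Definition 4.3.** A **requirement** is a pair $(F,G)$ with $F\subseteq Res$ and $G\subseteq Res\cup\{\mathsf{end}\}$.

Consider the first element of $out(Q)$ that is not in $F\setminus G$. If it is in $G$, then $Q$ **fulfils** $(F,G)$. If it is not in $G$, then $Q$ **violates** $(F,G)$. If there is no such element, then $Q$ does neither.

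An **assertion** is a triple $\langle N,F,G\rangle$ consisting of a call and a requirement. It is fulfilled (violated) if $N$ fulfils (violates) $(F,G)$. A **u-specification** is a set of assertions.

So $G$ describes what is awaited, and $F$ describes what is tolerated in the meantime. Nothing is said about the computation after an element of $G$ has appeared. A query that neither fulfils nor violates a requirement has an infinite pruned tree.

For a ground query $Q'$, let $gen(Q')$ be the set of results $K\gets\Box$ such that $Q'$ is an instance of $K$. The following facts are immediate from the definitions, for a query $Q$ with tree $T$.

- **(R1)** $Q$ fulfils $(Res,gen(Q'))$ iff $Q'$ is an instance of an answer of $pruned(T)$. It violates this requirement iff $pruned(T)$ is finite and has no such answer.
- **(R2)** $Q$ fulfils $(Res,\{\mathsf{end}\})$ iff $pruned(T)$ is finite.
- **(R3)** Let $F_S=Res\setminus\{K\gets\Box\mid S\not\models K\}$. Then $Q$ does not violate $(F_S,\{\mathsf{end}\})$ iff $pruned(T)$ is correct w.r.t. $S$.

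## 5. An exact condition for completeness

We classify the alternatives met during a search. Informally, an alternative is *admissible* if trying it does no harm. It is *decisive* if, in addition, no later alternative is needed.

**Definition 5.1.** Fix a u-specification $\Sigma$ and a requirement $(F,G)$. A sequence of resultants $R_1,\dots,R_m$ $(m\ge0)$ **ensures** $(F,G)$ w.r.t. $\Sigma$ if

- **(e1)** for some $k$, $R_k$ is decisive and $R_1,\dots,R_{k-1}$ are admissible, or
- **(e2)** $\mathsf{end}\in G$ and all of $R_1,\dots,R_m$ are admissible.

Here **admissible** and **decisive** resultants (for $(F,G)$, w.r.t. $\Sigma$) are defined by induction on $\|R\|$.

1. A result is admissible if it is in $F\cup G$. It is decisive if it is in $G$.
2. A resultant $K\gets D,!,Q$ is both admissible and decisive if the one-element sequence $K\gets D,Q$ ensures $(F,G)$. Otherwise it is neither.
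3. A resultant $R=(K\gets N,Q)$ is admissible if $\Sigma$ contains an assertion $\langle N,F',G'\rangle$ such that, for each result $r$ for $N$,
   - if $r\in F'$ then $R\circ r$ is admissible, and
   - if $r\in G'$ then $R\circ r$ is decisive.

   It is decisive if there is such an assertion with $\mathsf{end}\notin G'$.

Every decisive resultant is admissible, and both properties are preserved when $\Sigma$ grows. The definition does not refer to $P$. It makes one pass through a body and consults one assertion at each call.

**Definition 5.2.** An assertion $\langle N,F,G\rangle$ is **u-covered** w.r.t. $\Sigma$ if the sequence of resolvents of $N$ ensures $(F,G)$ w.r.t. $\Sigma$.

A u-specification $\Sigma$ is **u-covered** if each of its assertions is u-covered w.r.t. $\Sigma$.

It is **recurrently u-covered** if its assertions can be assigned natural numbers, called *levels*, so that each assertion is u-covered w.r.t. the assertions of $\Sigma$ of smaller level.

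We say that $\Sigma$ **supports** $Q$ w.r.t. $S$ if $Q\gets Q$ is decisive for $(Res,gen(Q'))$ w.r.t. $\Sigma$, for each ground instance $Q'$ of $Q$ with $S\models Q'$.

**Theorem 5.3 (completeness).** *Let $P$ be a program, $Q$ a query (possibly with cuts) and $S$ a specification. Let $T$ be the tree of $Q$, for any set $Sel$ as in Section 3.1.*

1. *The tree $pruned(T)$ is complete w.r.t. $S$ if and only if some recurrently u-covered u-specification supports $Q$ w.r.t. $S$.*
2. *The tree $pruned(T)$ is infinite or complete w.r.t. $S$ if and only if some u-covered u-specification supports $Q$ w.r.t. $S$.*

Part 1 makes no assumption about termination. Part 2 says that levels can be omitted when the pruned tree is known to be finite, and that the condition is still exact. By (R1), both parts follow from a more general statement.

**Theorem 5.4 (arbitrary requirements).** *For any $P$ and $Sel$, any query $Q$ and any requirement $(F,G)$:*

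1. *$Q$ fulfils $(F,G)$ iff $Q\gets Q$ ensures $(F,G)$ w.r.t. some recurrently u-covered $\Sigma$.*
2. *$Q$ does not violate $(F,G)$ iff $Q\gets Q$ ensures $(F,G)$ w.r.t. some u-covered $\Sigma$.*

*In each part one $\Sigma$, depending only on $P$ and $Sel$, serves for all queries and requirements.*

By (R2) and (R3), this also gives necessary and sufficient conditions for finiteness and for correctness of pruned trees.

### Relation to c-coverage

**Proposition 5.5.** *Assume Prolog's rule. Let $P$ be c-s-correct w.r.t. $pre,post$, let $Q$ be well-asserted and without cuts, and let each atom of $S$ be c-covered by a clause of $P$. Put $M=\{A\in pre\mid P\models A\}$. Then the assertions*
$$\langle A,\,M,\,\{\mathsf{end}\}\rangle\quad(A\in pre),\qquad \langle A,\,M,\,M\cap gen(a)\rangle\quad(A\in pre,\ a\in S\text{ an instance of }A)$$
*form a u-covered u-specification that supports $Q$ w.r.t. $S$.*

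Together with Theorem 5.3(2), this gives Theorem 4.2, without the hypothesis $S\subseteq post$. These assertions tolerate every logical answer of a call before the awaited one, so they carry no information about order.

### What the assertions express

One may ask whether a coarser description of procedures would do. The next theorem says that it would not, if proofs about a client are to rely only on that description.

Let $P_1,P_2$ be programs and $\Pi$ a finite set of predicate symbols. A predicate symbol is *fresh* if it is not in $\Pi$ and does not occur in $P_1$ or $P_2$. A **client** consists of a program $U$ and a query $Q$. All their predicate symbols are fresh or in $\Pi$, and those in the clause heads of $U$ are fresh. We write $P_iU$ for the concatenation of $P_i$ and $U$.

**Theorem 5.6.** *Assume Prolog's rule, and an alphabet with infinitely many constants and infinitely many predicate symbols of each arity. The following are equivalent.*

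1. *The same assertions about atoms with predicate symbols in $\Pi$ are fulfilled for $P_1$ and for $P_2$.*
2. *For every client $U,Q$ and every specification $S$, the pruned tree of $Q$ for $P_1U$ is complete w.r.t. $S$ iff the one for $P_2U$ is.*

Assertions record the order of first occurrences of results and ignore repetitions. Without function symbols there are only exponentially many first occurrences, even when the tree is infinite. This gives a decision procedure. Ordered tables of answers have been used with the cut before, for analysis [FR93] and for tabled execution [SYYZ01].

**Theorem 5.7.** *Assume Prolog's rule. The following problem is EXPTIME-complete. The input is a program $P$, a query $Q$ and a finite, explicitly listed specification $S$, in which every term is a variable or a constant. The question is whether the (possibly infinite) pruned tree of $Q$ is complete w.r.t. $S$.*

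**Additional comments.** Levels cannot be dropped from Theorem 5.3(1). For the program $p\gets p$, the assertion $\langle p,\emptyset,\{p\}\rangle$ is u-covered w.r.t. itself, but $p$ has no answer.

Levels may be taken from any well-ordered set, since the proof of sufficiency uses only induction on them.

When (e1) is used, the clauses after the decisive one need not be examined. This is why the method tolerates non-termination to the right of a required answer.

## 6. Examples

The first example has a finite pruned tree but is beyond Theorem 4.2. The second has an infinite tree and a red cut. The third adds delays.

**Example 6.1.** Consider lookup in an association list, under Prolog's rule.

```
get(X,L,Y) :- mem(X-Y,L), !.
mem(E,[E|L]).
mem(E,[H|L]) :- mem(E,L).
```

Let $l=[k_1\text{-}v_1,\dots,k_n\text{-}v_n]$ be a ground list and $k$ one of its keys. Let $i$ be least with $k_i=k$, and put $v=v_i$. The specification $S$ consists of all such atoms $get(k,l,v)$. We use the assertions
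$$\begin{aligned}
\mu_{k,l}&=\langle mem(k\text{-}Y,l),\ \emptyset,\ \{mem(k\text{-}v,l)\}\rangle &&\text{of level } i,\\
\gamma_{k,l}&=\langle get(k,l,Y),\ \emptyset,\ \{get(k,l,v)\}\rangle &&\text{of level } i+1.
\end{aligned}$$

If $i=1$, the first resolvent of $mem(k\text{-}Y,l)$ is the awaited result. If $i>1$ and $l=[h|l']$, the only resolvent is $mem(k\text{-}Y,l)\gets mem(k\text{-}Y,l')$, which is decisive by $\mu_{k,l'}$. The resolvent of $get(k,l,Y)$ is decisive by $\mu_{k,l}$, because $get(k,l,v)\gets\ !$ is decisive.

So the assertions are recurrently u-covered. By $\gamma_{k,l}$ they support $Q=get(k,l,Y)$, and the pruned tree of $Q$ is complete w.r.t. $S$.

For $l=[k\text{-}a,k\text{-}b]$, Theorem 4.2 cannot give this conclusion. Its hypotheses imply $Q\in pre$, and hence $mem(k\text{-}b,l)\in post$. Apply (c3) with $\rho=\{X/k,L/l\}$ and $\eta=\{Y/b\}$. It demands that the fact $get(k,l,b)$ cover $get(k,l,a)$, which is false. So $get(k,l,a)$ is not c-covered, whatever $pre$, $post$ and the specification are.

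**Example 6.2.** Consider the following program, in which $fail$ has no clauses.

```
nat(0).                   even(s(X)) :- even(X), !, fail.
nat(s(X)) :- nat(X).      even(X).
```

We write $n$ for $s^n(0)$. Assume Prolog's rule, and let
$$Q=(nat(X),even(X)),\qquad S=\{nat(n)\mid n\in\mathbb N\}\cup\{even(n)\mid n\text{ is even}\}.$$
Let $E_n=\{even(n)\}$ for even $n$, and $E_n=\emptyset$ for odd $n$. We use the assertions
$$\begin{aligned}
\varphi&=\langle fail,\ \emptyset,\ \{\mathsf{end}\}\rangle &&\text{of level }0,\\
\nu_n&=\langle nat(X),\ \{nat(i)\mid i<n\},\ \{nat(n)\}\rangle &&\text{of level }n,\\
\alpha_n&=\langle even(n),\ E_n,\ \{\mathsf{end}\}\rangle &&\text{of level }n+1,\\
\beta_n&=\langle even(n),\ \emptyset,\ \{even(n)\}\rangle\quad(n\text{ even}) &&\text{of level }n+1.
\end{aligned}$$

They are recurrently u-covered, as follows.

- For $\varphi$, condition (e2) holds with $m=0$.
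- The resolvent $nat(0)$ is decisive for $\nu_0$ and admissible for $\nu_{n+1}$. For $\nu_{n+1}$, the resolvent $nat(s(X))\gets nat(X)$ is decisive by $\nu_n$.
- Let $n$ be even. If $n>0$, the resolvent $even(n)\gets even(n-1),!,fail$ is admissible by $\alpha_{n-1}$, which mentions no results. The last resolvent, $even(n)$, is admissible for $\alpha_n$ and decisive for $\beta_n$.
- Let $n$ be odd. For $\alpha_n$, the resultant $even(n)\gets fail$ is admissible by $\varphi$. So $even(n)\gets\ !,fail$ is decisive, and the first resolvent is decisive by $\beta_{n-1}$.

Put $Q_i=(nat(i),even(i))$, and let $n$ be even. For the requirement $(Res,gen(Q_n))$, each $Q_i\gets even(i)$ is admissible by $\alpha_i$, and $Q_n\gets even(n)$ is decisive by $\beta_n$. So $Q\gets Q$ is decisive by $\nu_n$. By Theorem 5.3(1), the pruned tree is complete w.r.t. $S$. It is infinite, and infinitely many cuts are executed in it.

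The cut is red, since the program logically implies $even(1)$. To prove correctness, add
$$\nu=\langle nat(X),\ \{nat(i)\mid i\in\mathbb N\},\ \emptyset\rangle,$$
which is u-covered w.r.t. itself. By $\nu$ and the $\alpha_i$, the resultant $Q\gets Q$ is decisive for $(F_S,\{\mathsf{end}\})$. By Theorem 5.4(2) and (R3), the pruned tree is correct w.r.t. $S$.

**Example 6.3.** Keep the program and $S$, and consider the query $even(X),nat(X)$. Under Prolog's rule it loops without an answer. Now let every atom be selectable except the non-ground $even$-atoms. Then each $N_k=(even(s^k(X)),nat(X))$ is a call, and the query is $N_0$.

The checks for $\varphi$, $\alpha_n$ and $\beta_n$ involve only ground calls, so they remain valid. For even $n$ and $k\le n$, add
$$\delta_{k,n}=\langle N_k,\ Res,\ \{(even(n),nat(n-k))\}\rangle\qquad\text{of level }2n+2-k.$$
The resolvents of $N_k$ are
$$(even(k),nat(0))\gets even(k)\qquad\text{and}\qquad (even(s^{k+1}(X)),nat(s(X)))\gets N_{k+1}.$$
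If $k=n$, the first is decisive by $\beta_n$. If $k<n$, the first is admissible by $\alpha_k$ and the second is decisive by $\delta_{k+1,n}$. The assertions $\delta_{0,n}$ support $N_0$, so its pruned tree is complete w.r.t. $S$.

## 7. Conclusion

Assertions with two postconditions give an exact, clause-by-clause condition for completeness of definite programs with the cut. The condition covers infinite pruned trees, and delays under leftmost selection. With other requirements it characterizes correctness and termination. Like the method of [Dra17], it refers to non-ground calls and is therefore not declarative. Other waking orders and extra-logical built-ins remain to be treated.

## A. Appendix

We first describe traversals by words. We then prove Theorems 5.4 and 5.3, followed by the remaining results.

### A.1 Traces

The **trace** $tr(R)$ of a resultant $R$ is a nonempty, finite or infinite word. It has one letter for each node visited in the traversal of the tree of $R$, in order of visit. The letter is

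- the node itself, if the node is a result;
- $!$, if an outer cut is selected in the node;
- a special letter $\tau$, otherwise.

Put $tr(Q)=tr(Q\gets Q)$. A call $N$ contains no cut. So $tr(N)$ consists of letters $\tau$ and of results for $N$.

Let $u=u_1u_2\cdots$ be a word, and let $h$ map its letters to nonempty words, called *blocks*. We always take $h(\tau)=\tau$. We write $u[h]$ for the concatenation $h(u_1)h(u_2)\cdots$, ended after the first block that is infinite or contains $!$, if there is one. For resultants $R_1,\dots,R_m$, put
$$tr(R_1;\dots;R_m)=(1\,2\cdots m)[\,j\mapsto tr(R_j)\,].$$
This is the empty word if $m=0$.

**Lemma A.1.**

1. *If $R$ is a result, then $tr(R)$ is the one-letter word $R$.*
2. $tr(K\gets D,!,Q)=\ !\;tr(K\gets D,Q)$.
3. *If $R=(K\gets N,Q)$, then $tr(R)=tr(N)[\,r\mapsto tr(R\circ r)\,]$.*
4. *If $N$ has resolvents $R_1,\dots,R_m$, then $tr(N)$ is obtained from $!\;tr(R_1;\dots;R_m)$ by changing every $!$ to $\tau$.*

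*Proof.* Part 1 is immediate. In part 2, the cut selected in the root prunes nothing. The root has one child, and the remaining outer cuts are the outer cuts of the tree of this child.

For part 3, build the tree of $N$ with clause variants that avoid $vars(R)$. The mgu's are relevant, so the variables in $V=vars(R)\setminus vars(N)$ occur neither in this tree nor in its mgu's. Replace each node $N\theta\gets Q_1$ by $K\theta\gets Q_1,Q\theta$, where $\theta$ is the composition of the mgu's leading to the node.

If $Q_1$ is not blocked, the same element is selected before and after the replacement, and the children correspond. If the node is a result $r$, the new node is $R\circ r$. To see this, apply a renaming that fixes $V$ and moves $vars(r)$ away from $vars(R)$.

So the tree of $R$ is a copy of the tree of $N$, with the tree of $R\circ r$ attached in place of each result $r$. A selected cut is of one of three kinds.

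- It is selected in the copy, outside the attached trees. Then it comes from a clause applied in the copy. It prunes what it prunes in the tree of $N$, together with the trees attached there.
- It comes from a clause applied in an attached tree. Then it prunes only inside this tree, exactly as in the tree of $R\circ r$.
- It comes from $Q$. Then it is selected in an attached tree, and it is outer both there and in the tree of $R$. It prunes what it prunes in the attached tree, and also every unvisited node outside this tree.

The body of $r$ has no cut, so all the outer cuts of an attached tree are of the third kind. Hence the traversal for $R$ follows the one for $N$, and at each result $r$ it performs the traversal for $R\circ r$. It resumes afterwards unless that traversal is infinite or selects an outer cut. This is part 3.

For part 4, the subtrees below the root are the trees of $R_1,\dots,R_m$. An outer cut of the tree of $R_j$ is not outer in the tree of $N$, but its origin there is the root. So it prunes what it prunes in the tree of $R_j$, and also the trees of $R_{j+1},\dots,R_m$. Every other cut acts within its own subtree. The root contributes the first letter, $\tau$. ∎

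Fix a requirement $(F,G)$. A *stop letter* is a result that is not in $F\setminus G$. Each word $w$ has a **kind** and a **cost**, given by the following table.

| $w$ | kind | cost |
|---|---|---|
| has its first stop letter at position $i$ | *good* if this letter is in $G$, otherwise *bad* | $i$ |
| has no stop letter, is finite, contains $!$ | *good* if $\mathsf{end}\in G$, otherwise *bad* | its length |
| has no stop letter, is finite, contains no $!$ | *neutral* | its length |
| has no stop letter and is infinite | *silent* | $\infty$ |

The word $!w$ has cost $1+cost(w)$. If $w$ is neutral, then $!w$ is good when $\mathsf{end}\in G$ and bad otherwise. If $w$ is not neutral, then $!w$ has the same kind as $w$.

The **time** of an assertion $\langle N,F,G\rangle$ is the cost of $tr(N)$ for $(F,G)$. Definition 4.3 and Lemma A.1(4) give two facts.

- **(T1)** $Q$ fulfils (violates) $(F,G)$ iff $!\,tr(Q)$ is good (bad).
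- **(T2)** Let $N$ have resolvents $R_1,\dots,R_m$, and let $v=tr(R_1;\dots;R_m)$. Then $\langle N,F,G\rangle$ is fulfilled (violated) iff $!v$ is good (bad). Its time is $1+cost(v)$.

In $u[h]$, call a position $j$ of $u$, and its block, **reached** if all the earlier blocks are neutral.

**Lemma A.2.** *If some block is not neutral, then $u[h]$ has the kind of the first such block. Otherwise $u[h]$ is neutral for finite $u$ and silent for infinite $u$. For each reached position $j$, both $j$ and $cost(h(u_j))$ are at most $cost(u[h])$.*

*Proof.* Neutral blocks are finite and contain neither a stop letter nor $!$. So all the reached blocks occur in $u[h]$. The first non-neutral block either contains the first stop letter of $u[h]$, or has no stop letter and ends $u[h]$. In both cases it determines the kind. The case of only neutral blocks is clear. In every case, $cost(u[h])$ is the sum of the costs of the reached blocks, and each of these costs is at least $1$. ∎

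### A.2 Sufficiency

**Lemma A.3.** *Fix $\Sigma$ and $(F,G)$. Let $R$ be admissible. Let $R_1,\dots,R_m$ ensure $(F,G)$, and put $v=tr(R_1;\dots;R_m)$.*

- **(a)** *If all assertions of $\Sigma$ are fulfilled, then $tr(R)$ is good or neutral. It is good if $R$ is decisive.*
- **(b)** *Suppose that $tr(R)$ is bad, or that $R$ is decisive and $tr(R)$ is neutral. Then $\Sigma$ contains a violated assertion of time at most $cost(tr(R))$.*
- **(c)** *If all assertions of $\Sigma$ are fulfilled, then $!v$ is good.*
- **(d)** *If $!v$ is bad, then $\Sigma$ contains a violated assertion of time at most $cost(v)$.*

*Proof.* We use Lemma A.2 throughout. We first derive (c) and (d) from (a) and (b) for $R_1,\dots,R_m$.

For (c), suppose that (e1) holds with index $k$. Then the first $k$ blocks are good or neutral and the $k$-th is good, so $v$ is good. If (e2) holds, then $v$ is good or neutral, and $\mathsf{end}\in G$. In both cases $!v$ is good.

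For (d), either $v$ is bad, or $v$ is neutral and $\mathsf{end}\notin G$. Suppose that (e2) holds. Then $v$ is bad, so some reached block is the bad trace of an admissible resultant. Suppose that (e1) holds with index $k$. Then either some reached block among the first $k$ is bad, or the first $k$ blocks are all neutral, including that of the decisive $R_k$. In each case (b) applies to a reached block, whose cost is at most $cost(v)$.

We now prove (a) and (b) by induction on $\|R\|$.

*$R$ is a result.* Its trace is good if $R\in G$, and neutral if $R\in F\setminus G$. So (a) holds, and the hypothesis of (b) is false.

*$R=(K\gets D,!,Q)$.* The resultant $R'=(K\gets D,Q)$ ensures $(F,G)$, and $tr(R)=\ !\,tr(R')$ is not neutral. By induction, (c) and (d) hold for the sequence $R'$. They give (a) and (b) for $R$.

*$R=(K\gets N,Q)$.* Let $c=\langle N,F',G'\rangle\in\Sigma$ be as in Definition 5.1(3), with $\mathsf{end}\notin G'$ if $R$ is decisive. We have $tr(R)=u[h]$, where $u=tr(N)$ and $h(r)=tr(R\circ r)$.

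For (a), the induction hypothesis says that letters in $F'$ have good or neutral blocks, and that letters in $G'$ have good blocks. As $c$ is fulfilled, there are two possibilities.

- Some $u_i\in G'$ is preceded only by letters in $F'\cup\{\tau\}$. Then $tr(R)$ is good.
- The word $u$ is finite, its letters are in $F'\cup\{\tau\}$, and $\mathsf{end}\in G'$. Then $tr(R)$ is good or neutral. By the choice of $c$, $R$ is not decisive.

For (b), the hypothesis implies that every reached block is neutral or bad. Suppose first that some reached position holds a result outside $F'\setminus G'$, and let $j$ be the least such position.

- If $u_j\in G'$, then $R\circ u_j$ is decisive and has a neutral or bad trace. The induction hypothesis applies.
- If $u_j\notin G'$, then $c$ is violated and its time is $j$.

Suppose now that there is no such position.

- If $tr(R)$ is bad, then the last reached position holds some $r\in F'$ with a bad block. The induction hypothesis applies to the admissible resultant $R\circ r$.
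- If $tr(R)$ is neutral, then $u$ is finite and all its positions are reached. Here $R$ is decisive, so $\mathsf{end}\notin G'$. Thus $c$ is violated, and its time is the length of $u$.

In all four cases, Lemma A.2 bounds the time by $cost(tr(R))$. ∎

**Corollary A.4.** *All assertions of a recurrently u-covered u-specification are fulfilled. No assertion of a u-covered u-specification is violated.*

*Proof.* The first claim follows by induction on levels, from (T2) and Lemma A.3(c). For the second, note that a violated assertion has finite time, and take one of least time in the u-specification. By (T2) and Lemma A.3(d), there is a violated one of smaller time, a contradiction. ∎

### A.3 Necessity

For a call $N$, the following assertions are **canonical**.

- $\langle N,X,\{x\}\rangle$, where $x$ occurs in $out(N)$ and $X$ is the set of elements before its first occurrence. These assertions are called **basic**. They are fulfilled. If $x$ is a result, the time is the position of its first occurrence in $tr(N)$. If $x=\mathsf{end}$, the time is the length of $tr(N)$.
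- $\langle N,X,\emptyset\rangle$, where $tr(N)$ is infinite and $X$ is the set of results in it. This assertion is not violated, and its time is $\infty$.

For $n\in\mathbb N\cup\{\infty\}$, let $\Sigma_n$ be the set of canonical assertions, for all calls, of time at most $n$. Let $\Sigma_*=\bigcup_{n\in\mathbb N}\Sigma_n$, the set of basic assertions.

**Lemma A.5.** *Fix $(F,G)$ and $n\in\mathbb N\cup\{\infty\}$.*

- **(a)** *Let $cost(tr(R))\le n$. If $tr(R)$ is neutral, then $R$ is admissible w.r.t. $\Sigma_n$. If it is good or silent, then $R$ is decisive w.r.t. $\Sigma_n$.*
- **(b)** *Let $v=tr(R_1;\dots;R_m)$. If $cost(v)\le n$ and $!v$ is not bad, then $R_1,\dots,R_m$ ensures $(F,G)$ w.r.t. $\Sigma_n$.*

*Proof.* We first derive (b) from (a) for $R_1,\dots,R_m$. The reached blocks have cost at most $n$. If they are all neutral, then $v$ is neutral, so $\mathsf{end}\in G$ and (e2) holds. Otherwise the first non-neutral block is good or silent, and (e1) holds.

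We prove (a) by induction on $\|R\|$. A result with a neutral trace is in $F$, and one with a good trace is in $G$. For $R=(K\gets D,!,Q)$, apply (b) to the sequence $K\gets D,Q$.

Let $R=(K\gets N,Q)$, and write $tr(R)=u[h]$ as before. By Lemma A.2, the reached positions and the costs of their blocks are at most $n$. So the induction hypothesis applies to $R\circ r$ for each result $r$ at a reached position. Assume that $tr(R)$ is not bad. There are three cases.

*Some block is not neutral.* Let $h(u_i)$ be the first such block. It is good or silent, and $u_i$ is a result. Equal letters have equal blocks, so $u_i$ does not occur earlier in $u$. Let $X$ be the set of results among $u_1,\dots,u_{i-1}$. Then $\langle N,X,\{u_i\}\rangle$ is basic and has time $i\le n$. By induction, $R\circ r$ is admissible for $r\in X$, and $R\circ u_i$ is decisive. So $R$ is decisive.

*All blocks are neutral and $u$ is finite.* Then $tr(R)$ is neutral. Let $X$ be the set of results in $u$. The assertion $\langle N,X,\{\mathsf{end}\}\rangle$ is in $\Sigma_n$, and it shows that $R$ is admissible.

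*All blocks are neutral and $u$ is infinite.* Then $tr(R)$ is silent, so $n=\infty$. The canonical assertion $\langle N,X,\emptyset\rangle$ shows that $R$ is decisive. ∎

**Corollary A.6.** *A basic assertion of time $n$ is u-covered w.r.t. $\Sigma_{n-1}$. Hence $\Sigma_*$ is recurrently u-covered, with times as levels. Moreover, $\Sigma_\infty$ is u-covered.*

*Proof.* No canonical assertion is violated. Apply (T2) and Lemma A.5(b). ∎

**Proof of Theorem 5.4.** Suppose that $Q\gets Q$ ensures $(F,G)$ w.r.t. $\Sigma$. If $\Sigma$ is recurrently u-covered, then $!\,tr(Q)$ is good, by Corollary A.4 and Lemma A.3(c). If $\Sigma$ is u-covered, then $!\,tr(Q)$ is not bad, by Corollary A.4 and Lemma A.3(d). Now (T1) gives both "if" directions.

Conversely, if $Q$ fulfils $(F,G)$, then $!\,tr(Q)$ is good and has finite cost. By Lemma A.5(b), $Q\gets Q$ ensures $(F,G)$ w.r.t. $\Sigma_*$. If $Q$ does not violate $(F,G)$, the same lemma shows that $Q\gets Q$ ensures it w.r.t. $\Sigma_\infty$. These two u-specifications depend only on $P$ and $Sel$, and by Corollary A.6 they have the required properties. ∎

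**Proof of Theorem 5.3.** Let $Q'$ range over the ground instances of $Q$ with $S\models Q'$. By (R1), $pruned(T)$ is complete iff $Q$ fulfils every $(Res,gen(Q'))$. It is infinite or complete iff $Q$ violates none of these requirements. Since $\mathsf{end}\notin gen(Q')$, the resultant $Q\gets Q$ ensures such a requirement iff it is decisive for it. Apply Theorem 5.4, whose last sentence provides one $\Sigma$ for all $Q'$. ∎

### A.4 Proof of Proposition 5.5

In this proof "covers" means "covers w.r.t. $S$", unless another set is named. Admissibility and decisiveness refer to the u-specification in the proposition.

*The set $M$.* It is closed under substitution. By completeness of LD-resolution, each $A\in M$ is an instance of a computed answer for the query $A$. So $M\subseteq post$.

Let $H\gets B_1,\dots,B_n$ be an instance of a clause of $P$, with $H\in pre$ and $B_1,\dots,B_k\in M\cup\{!\}$. We claim that
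$$H\in M\ \text{ if } k=n,\qquad\qquad B_{k+1}\in pre\cup\{!\}\ \text{ if } k<n.\tag{1}$$
We have $P\models B_1,\dots,B_k$, which gives the first claim. By completeness of LD-resolution and lifting [Apt97, Doe94], some LD-derivation leads from $H$ to a query that has $B_{k+1},\dots,B_n$ as an instance. The second claim then follows from c-s-correctness.

*Stages.* Let $R_0=(H\gets B_1,\dots,B_n)$ be a resolvent of an atom of $pre$, or the resultant $Q\gets Q$. Put $V_k=vars(B_1,\dots,B_k)$. A *$k$-stage* of $R_0$ is a resultant $(H\gets B_{k+1},\dots,B_n)\delta$ such that

- $(B_1,\dots,B_k)\delta\subseteq M\cup\{!\}$, and
- $dom(\delta)\subseteq V_k$, and no variable of $vars(R_0)\setminus V_k$ is in $rng(\delta)$.

So $R_0$ is a $0$-stage. By (1), an $n$-stage of a resolvent is in $M$.

Let $R$ be a $k$-stage with $k<n$. If $B_{k+1}$ is a cut, deleting it gives a $(k+1)$-stage. Otherwise $B=B_{k+1}\delta$ is in $pre$, by (1) or because $Q$ is well-asserted. Let $r=B\sigma\in M$ have variables disjoint from $R_0$ and $\delta$, where $dom(\sigma)\subseteq vars(B)$. The variables of $R_0$ outside $V_{k+1}$ occur in neither $\delta$ nor $\sigma$. Hence $R\circ r$ is a $(k+1)$-stage, with the substitution $(\delta\sigma)|_{V_{k+1}}$.

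Suppose in addition that $R$ covers $K'$ by a ground instance $R\beta$, and put $b=B\beta\in S$. Then
$$R\circ r\text{ covers }K'\quad\text{whenever } r\in gen(b).\tag{2}$$
Indeed, take a substitution that maps $r$ to $b$ and agrees with $\beta$ on $vars(R)\setminus vars(B)$. It turns $R\circ r$ into $R\beta$ with the first body atom deleted.

Each of the remaining steps is a downward induction on $k$.

*The assertions $\langle A,M,\{\mathsf{end}\}\rangle$.* Every stage of a resolvent of $A$ is admissible for $(M,\{\mathsf{end}\})$. An $n$-stage is in $M$. At a cut, (e2) applies to the next stage. At an atom $B$, use $\langle B,M,\{\mathsf{end}\}\rangle$. So the assertion is u-covered, by (e2).

*The assertions $\langle A,M,M\cap gen(a)\rangle$.* Let $C$ be a clause that c-covers $a$, and rename $A$ apart from $C$. The atom $a$ is a common instance of $A$ and the head $H_C$ of $C$. So they have an mgu $\theta$. The corresponding resolvent is $C\rho$, where $\rho=\theta|_{vars(H_C)}$.

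The ground instance of $C$ given by (c1) is an instance of $C\rho$, since $\theta$ is most general. So $C\rho$ covers $a$. Also $H_C\rho=A\theta\in pre$. As $\theta$ is idempotent and relevant, $\rho$ satisfies the side conditions of (c3).

Consider first the resolvent of $A$ with a clause $C'$ that precedes $C$. Take a $k$-stage with no cut among $B_1,\dots,B_k$. If $k<n$, then $B_{k+1}$ is not a cut. Otherwise a ground instance of $(H\gets B_1,\dots,B_k)\delta$ would show that the part of $C'$ before its first cut covers a ground instance of $A$ w.r.t. $post\cap\mathcal{HB}$. This contradicts (c2). So the previous induction never meets a cut, and it shows that all these stages are admissible for $(M,M\cap gen(a))$. In particular, the resolvent is admissible.

Now let $R_0=C\rho$. We show that each stage $R$ is admissible, and that it is decisive if it covers $a$.

- An $n$-stage is in $M$. If it covers $a$, it is also in $gen(a)$.
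- Let an atom $B$ be selected in $R$. Then $R$ is admissible by $\langle B,M,\{\mathsf{end}\}\rangle$. If $R$ covers $a$, take $b$ as in (2). Then $R$ is decisive by $\langle B,M,M\cap gen(b)\rangle$.
- Let $B_{k+1}$ be a cut, and let $R'$ be the next stage. Take a ground substitution $\gamma$ with domain $vars((B_1,\dots,B_k)\delta)$, and put $\eta=(\delta\gamma)|_{V_k}$. The variables of $R_0$ outside $V_k$ are not affected by $\delta\gamma$, so $R_0\eta=R_0\delta\gamma$. Moreover $dom(\eta)=V_k$, and $(B_1,\dots,B_k)\eta\subseteq post\cup\{!\}$ is ground. By (c3), $R'\gamma$ covers $a$, and hence so does $R'$. By induction $R'$ is decisive, so $R$ is decisive.

Thus $C\rho$ is decisive, and the assertion is u-covered by (e1).

*The query.* Let $Q'$ be a ground instance of $Q$ with $S\models Q'$. Then $Q\gets Q$ covers $Q'$. Repeat the last induction for its stages and the requirement $(Res,gen(Q'))$, with $Q'$ in place of $a$. An $n$-stage is in $Res$, and the case of a cut does not arise. So $Q\gets Q$ is decisive. ∎

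### A.5 Proof of Theorem 5.6

Call an atom a $\Pi$-atom if its predicate symbol is in $\Pi$. The tree of a $\Pi$-atom is the same for $P_i$ and for $P_iU$.

(1) ⇒ (2). Let the pruned tree of $Q$ for $P_1U$ be complete w.r.t. $S$. Take $\Sigma$ as in Theorem 5.3(1). Let $\Sigma'$ consist of its assertions about $\Pi$-atoms and about atoms with fresh symbols.

The assertions about $\Pi$-atoms are fulfilled for $P_1U$, by Corollary A.4. By (1), they are also fulfilled for $P_2U$.

An atom with a fresh symbol has the same resolvents for both programs. Applied to these resolvents, Definition 5.1 consults only assertions of $\Sigma'$. By induction on levels, using (T2) and Lemma A.3(c), all of $\Sigma'$ is fulfilled for $P_2U$.

For the same reason, $\Sigma'$ supports $Q$. By Lemma A.3(c), (T1) and (R1), the pruned tree for $P_2U$ is complete w.r.t. $S$. The converse is symmetric.

(2) ⇒ (1). Suppose that $\langle p(\vec s),F,G\rangle$, with $p\in\Pi$, is fulfilled for $P_1$ but not for $P_2$. Let $o_i$ be the output of $p(\vec s)$ for $P_i$.

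Let $x\in G$ be the first element of $o_1$ outside $F\setminus G$, and let $X$ be the finite set of elements before it. Let $y$ be the first element of $o_2$ outside $X$, if there is one. Then $y\ne x$, since otherwise the assertion would be fulfilled for $P_2$.

List the distinct results in $X\cup\{x,y\}$ as $p(\vec s_1),\dots,p(\vec s_n)$, so that $i\le j$ whenever $\vec s_j$ is an instance of $\vec s_i$. This is possible because the instance relation is a partial order on atoms up to renaming. Obtain $\vec g_j$ from $\vec s_j$ by replacing its variables with distinct new constants. Then $\vec s_i$ unifies with $\vec g_j$ iff $\vec s_j$ is an instance of $\vec s_i$. The least such $j$ is $i$.

Take distinct constants $c_1,\dots,c_n$, a new variable $Z$, and fresh predicate symbols $which$, $stop$, $ok$ and $t$. Let $U$ consist of the clauses
$$\begin{array}{ll}
which(\vec g_j,c_j)\gets\ ! & \text{for } j=1,\dots,n,\text{ in this order},\\
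stop(c_j) & \text{for each } j \text{ with } p(\vec s_j)\notin X,\\
ok(c_j) & \text{if } p(\vec s_j)=x,\\
t\gets p(\vec s),\,which(\vec s,Z),\,stop(Z),\,!,\,ok(Z), &\\
t & \text{if } x=\mathsf{end}.
\end{array}$$

The call $which(\vec s_i,Z)$ terminates with exactly one answer, which binds $Z$ to $c_i$. So the first clause for $t$ rejects the results in $X$ without executing its cut.

For $P_1U$, the query $t$ has an answer. It comes from the first clause for $t$ if $x$ is a result, and from the second if $x=\mathsf{end}$.

For $P_2U$, the query $t$ has no answer.

- If $y$ is a result, the cut is executed and the call to $ok$ fails.
- If $y=\mathsf{end}$, the first clause fails. There is no second clause, as $x\neq y$.
- If $y$ does not exist, the first clause runs forever without an answer.

So (2) fails for $Q=t$ and $S=\{t\}$. ∎

### A.6 Proof of Theorem 5.7

*Upper bound.* Let $n$ be the size of the input. Let $W$ be the set of atoms, up to renaming, built from variables and from the predicate symbols and constants of $P$ and $Q$. Then $|W|\le 2^{n^{O(1)}}$. The results in the output of an atom of $W$ are in $W$.

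We compute the set of basic assertions about the atoms of $W$. Start with $\Sigma=\emptyset$ and with $X_A=\emptyset$ for each $A\in W$. Repeat the following step as long as possible.

> Find $A\in W$ with $\mathsf{end}\notin X_A$, and $x\in(W\cup\{\mathsf{end}\})\setminus X_A$, such that $\langle A,X_A,\{x\}\rangle$ is u-covered w.r.t. $\Sigma$. Add this assertion to $\Sigma$, and then add $x$ to $X_A$.

Each added assertion is fulfilled, by induction using (T2) and Lemma A.3(c). So $x$ is the first element of $out(A)$ outside $X_A$. Hence the algorithm adds only basic assertions, and for each $A$ it adds them in the order of $out(A)$.

Suppose that, at the end, some basic assertion about an atom of $W$ is missing. Choose one of least time $j$. Times do not decrease along an output, so we may assume that it is the first missing one for its atom $A$. It then has the form $\langle A,X_A,\{x\}\rangle$.

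By Corollary A.6, it is u-covered w.r.t. $\Sigma_{j-1}$. This check consults only assertions about atoms of $W$, because composing with a result from $W$ introduces no new constants. By the choice of $j$, those assertions are in $\Sigma$. So another step is possible, a contradiction.

By the proof of Theorem 5.3, the pruned tree is complete iff $\Sigma_*$ supports $Q$. Again only assertions about atoms of $W$ are consulted. So it remains to test whether the final $\Sigma$ supports $Q$.

There are at most $|W|(|W|+1)$ steps, and at most as many candidates in each step. At most $(|S|+1)^n$ ground instances $Q'$ satisfy $S\models Q'$. Each use of Definition 5.1 is a recursion of depth at most $n$ and branching at most $|W|+1$, on resultants of polynomial size. The total time is $2^{n^{O(1)}}$.

*Lower bound.* We use the familiar simulation of alternating machines by logic programs [Sha84]. Every language in EXPTIME is accepted by an alternating Turing machine that works in polynomial space [CKS81]. By adding a counter, we may assume that all its computations halt.

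For a given input with space bound $s$, use one $s$-ary predicate for each state and head position, with the tape as its arguments. An existential state gives one clause for each move. A universal state gives, for each scanned symbol, one clause whose body lists all the successors. An accepting state gives a fact. The program can be constructed in polynomial time.

Let $Q$ be the initial configuration, and let $S=\{Q\}$. All calls are ground, there are no cuts, and all computations of the machine halt. So the tree of $Q$ is finite and equals its pruned tree. It is complete w.r.t. $S$ iff the machine accepts. ∎
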